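# Iterative Generalized Cross-Validation for Functional Bilinear Regression: Oracle Efficiency, Two Traps and a Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional bilinear regression has two smoothing parameters. In practice they are chosen by iterative generalized cross-validation (iGCV), which tunes each direction as if the fitted function in the other direction were known. We ask whether this iteration finds the right amount of smoothing, and we answer the question for Gaussian designs without sample splitting. For a fixed nonzero coefficient, iGCV on a fine grid matches the best pair of parameters in hindsight after $O(\log n)$ steps, from any fixed start not orthogonal to the truth. Uniformly over coefficients it can fail in two ways. From a smooth start its worst-case risk is at least of order $n^{-1/2}$, whatever the smoothness $r$. From a rough start it can confirm its own fit to pure noise. We determine when the second failure occurs: a fine grid removes it if and only if $r$ exceeds a critical value $r_*\approx2.46$. A simple choice of grid and start avoids both failures and is both minimax and oracle efficient.

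## 1 Introduction

The functional bilinear regression (FBLR) model relates a scalar response to a random surface through two coefficient functions,
$$
Y=\int_{\mathcal T\times\mathcal T}\alpha_0(s)X(s,t)\beta_0(t)\,ds\,dt+\epsilon. \tag{1}
$$
Yang, Shao, Shen and Zhu (2023) estimate it by least squares with a three-term roughness penalty. Their theory concerns the global minimizer for deterministic smoothing parameters and gives the minimax prediction rate $n^{-2r/(2r+1)}$. Their numerical work uses another estimator. It updates the two functions in turn, and before each update it reselects the corresponding parameter by generalized cross-validation (GCV). They call this iGCV, and they find it about as accurate as a two-dimensional search at a fraction of the cost.

There are two reasons to doubt that iGCV always works. The function held fixed was fitted to the same responses, which the GCV score ignores. Also, each direction sees only the signal that the other direction lets through, so the two may settle on a poor pair that neither can improve alone.

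GCV goes back to Craven and Wahba (1979). Li (1986) proved its asymptotic efficiency for ridge regression and splines. Patil et al. (2021) and Misiakiewicz and Saeed (2024) proved uniform consistency for ridge and kernel ridge regression under random designs. All these results concern smoothers that are linear in the responses. Reselecting a parameter inside an iteration was proposed by Gu (1992). The conditional two-way form is due to Huang, Shen and Buja (2009), and conditional tuning remains in use for regularized singular value decompositions (Zhao et al., 2026). Alternating least squares without tuning was analyzed by Jain, Netrapalli and Sanghavi (2013). Mukherjee et al. (2015) showed that a reduced-rank fit can use more degrees of freedom than it has parameters. We know of no risk bound, upper or lower, for conditional GCV in a bilinear model. Our contributions are as follows.

First, we prove an oracle inequality for the actual iterates. Once the signal is visible from the start, every iterate after $3\log n$ steps is within a factor $2+o_p(1)$ of the best FBLR estimator on the two-dimensional grid. For a fixed coefficient and a fine grid, the factor is $1+o_p(1)$.

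Second, we compute the limit of the conditional GCV score when the fit is driven by noise. For $r\le r_*$, the least smoothed corner of every geometric grid is a fixed point of iGCV. For $r>r_*$ and a sufficiently fine grid, every FBLR estimator that iGCV leaves unchanged on pure noise has risk $O_p(1/n)$.

Third, we show that from a fixed smooth start, iGCV can overlook a signal of squared norm of order $n^{-1/2}$, however long it runs. It is then not minimax for any $r>1/2$.

Lastly, we show that it suffices to end the grid at the minimax value of the parameter and to start there from a leading singular vector. The procedure is then minimax and keeps its oracle property.

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and definitions

As in the theory of Yang et al. (2023), both directions use one reproducing kernel $K$, with Hilbert space $\mathcal H$. The surface $X$ is centered, with known covariance $C(s,s')C(t,t')$. We work in a basis $\{\omega_k\}$ that diagonalizes both forms (Yuan and Cai, 2010): for $f=\sum_k f_k\omega_k$,
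$$
\|f\|^2:=\iint f(s)C(s,s')f(s')\,ds\,ds'=\sum_kf_k^2,\qquad \|f\|_K^2=\sum_kf_k^2/\gamma_k .
$$
Functions are identified with their coefficient sequences, and $e_k$ is the $k$th coordinate vector. The $i$th surface is identified with the array $X_i$ of its integrals against $\omega_j\otimes\omega_k$. Model (1) becomes
$$
y_i=\langle X_i,B_0\rangle+\epsilon_i,\qquad B_0=\theta\,u\otimes v,\qquad i=1,\dots,n,
$$
where $\theta\ge0$, $u,v\in\mathcal H$ and $\|u\|=\|v\|=1$. The excess prediction risk of $B$ is $\mathcal E(B)=\|B-B_0\|^2$, in the Hilbert–Schmidt norm.

For $\lambda>0$, put
$$
s_k(\lambda)=\frac{\gamma_k}{\gamma_k+\lambda},\qquad S_\lambda=\operatorname{diag}(s_k(\lambda)),\qquad d(\lambda)=\operatorname{tr}S_\lambda,\qquad \|a\|_\lambda^2=\|a\|^2+\lambda\|a\|_K^2 .
$$
The associated inner product satisfies $\langle S_\lambda f,a\rangle_\lambda=\langle f,a\rangle$. Finally, let $M=n^{-1}\sum_iy_iX_i$.

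### 2.2 Review of the objective function of FBLR

With smoothing parameters $\lambda$ and $\mu$, the three-term penalty gives the objective
$$
\ell_{\lambda\mu}(a,b)=\frac1n\sum_{i=1}^n\big(y_i-\langle X_i,a\otimes b\rangle\big)^2+\|a\|_\lambda^2\|b\|_\mu^2-\|a\|^2\|b\|^2. \tag{2}
$$
We write $\hat B_{\lambda\mu}=a\otimes b$ for any global minimizer. One exists because (2) is a coercive convex function of $a\otimes b\in\mathcal H\otimes\mathcal H$, and the arrays of rank at most one form a weakly closed set.

### 2.3 The iGCV algorithm

A *state* is a pair $(a,\lambda)$ with $a\neq 0$. We always scale it so that $\|a\|_\lambda=1$. Given the state and a value $\mu$, the minimizer $b$ of (2) is linear in the responses. Let $\mathrm{df}(\mu)$ be the trace of its hat matrix and $\mathrm{RSS}(\mu)$ its mean squared residual. Yang et al. (2023) describe iGCV in words, and we use the standard score
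$$
\mathrm{GCV}(\mu)=\frac{\mathrm{RSS}(\mu)}{(1-\mathrm{df}(\mu)/n)^2}.
$$

**Algorithm 1.** The inputs are a compact candidate set $\Lambda\subset(0,1]$ with least element $\lambda_{\min}$, and a state $(a^{(0)},\lambda^{(0)})$ with $\lambda^{(0)}\in[\lambda_{\min},1]$. For $j=1,2,\dots$:

1. Given the state $(a,\lambda)$, choose $\hat\mu\in\Lambda$ minimizing $\mathrm{GCV}$.
2. Compute the corresponding $b$ and record $\hat B_j=a\otimes b$.
3. Take $(b,\hat\mu)$ as the new state and exchange the two directions.

If $b=0$, all later fits are set to zero.

**Initialization.** The *spectral start* has $\lambda^{(0)}=\lambda_{\min}$, and $a^{(0)}$ maximizes $\|S_{\lambda_{\min}}^{1/2}M^Ta\|$ subject to $\|a\|_{\lambda_{\min}}=1$. It requires one leading singular vector.

**Equilibria.** An estimator $\hat B_{\lambda\mu}=a\otimes b$ with $\lambda,\mu\in\Lambda$ is an *equilibrium* if $\mu$ minimizes GCV given $(a,\lambda)$ and $\lambda$ minimizes GCV given $(b,\mu)$. It is thus a fixed point of Algorithm 1 at which (2) is solved globally.

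## 3 Theoretical results: efficiency and traps

### 3.1 Preliminary

The following conditions hold throughout. Both $\Lambda$ and $B_0$ may depend on $n$.

**Condition 1:** the $\gamma_k$ are positive, finite and nonincreasing, and $k^{2r}\gamma_k$ has a positive finite limit for some $r>1/2$.

**Condition 2:** $X$ is Gaussian. The errors are i.i.d. and independent of the surfaces, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Condition 3:** $\lambda_{\min}\to0$ and $\delta^2:=d(\lambda_{\min})/n\to0$.

Write $\tau=1/(2r)$. Condition 1 gives $d(\lambda)\asymp\operatorname{tr}S_\lambda^2\asymp\lambda^{-\tau}$ on $(0,1]$. Under Condition 2, the entries of the $X_i$ are independent standard normal variables.

Our two benchmarks are the oracle loss and the minimax rate over a ball,
$$
\mathcal E^*=\inf_{\lambda,\mu\in\Lambda}\mathcal E(\hat B_{\lambda\mu}),\qquad \mathcal B(L)=\{\theta u\otimes v:\ \theta\|u\|_K\|v\|_K\le L\}.
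$$
The infimum runs over all global minimizers. The lower-bound construction of Yang et al. (2023) shows that no estimator improves on the rate $n^{-2r/(2r+1)}$ over $\mathcal B(L)$.

### 3.2 Oracle efficiency and optimal rate of convergence

**Theorem 1.** *Suppose that $\theta=O(1)$ and that the start, which may depend on the data, satisfies*
$$
\beta_n:=\|(I-S_{\lambda_{\min}})u\|+\|(I-S_{\lambda_{\min}})v\|\to0,\qquad \frac{\theta\,|\langle a^{(0)},u\rangle|}{\delta}\to\infty\ \text{ in probability}. \tag{3}
$$
*(a) Then $\sup_{j\ge3\log n}\mathcal E(\hat B_j)\le(2+o_p(1))\,\mathcal E^*$.*

*(b) Suppose also that $B_0\ne0$ is fixed, that $\lambda_{\min}=O(n^{-2r/(2r+1)})$, and that $\log\Lambda$ is $o(1)$-dense in $[\log\lambda_{\min},0]$. Then the factor $2$ can be replaced by $1$.*

**Remark 1 (On Theorem 1).** For fixed $B_0\neq0$, condition (3) holds for every fixed start not orthogonal to $u$. The conclusion is therefore global. It applies to any rule that stops after at least $3\log n$ steps.

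**Theorem 2.** *Let $\lambda_{\min}\asymp n^{-2r/(2r+1)}$ and use the spectral start. Then (3) holds for every fixed $B_0\neq0$, and for every $L>0$,*
$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{B_0\in\mathcal B(L)}\mathbb P\Big(\sup_{j\ge3\log n}\mathcal E(\hat B_j)\ge An^{-\frac{2r}{2r+1}}\Big)=0 .
$$

The next two subsections show that neither the condition on the grid nor the condition on the start can be dropped.

### 3.3 Undersmoothing and the critical smoothness

For $w>0$, let $t_w(x)=1/(1+wx)$ and $t=t_1$. Define
$$
\mathcal I[F]=\frac{\sin\pi\tau}{\pi}\int_0^\infty F(x)x^{\tau-1}dx,\qquad 
\Phi_{m,\kappa}(w)=\mathcal I\left[2t_w-\frac{2t_w-\kappa t_w^2}{(1-mt)^2}\right].
$$
Let $\Phi=\Phi_{m_*,\kappa_*}$, where $m_*=1/(2-\tau)$ and $\kappa_*=1-\tau/2$. The critical grid ratio is
$$
\rho_r=\sup\{w\ge1:\Phi(w)\le\Phi(1)\}.
$$

**Theorem 3.** *Let $\Lambda=\{1,\rho^{-1},\rho^{-2},\dots,\lambda_{\min}\}$ for a fixed $\rho>1$.*

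*(a) Suppose $\rho>\rho_r$ and $\theta=o(\delta)$. With probability tending to one, $\hat B_{\lambda_{\min}\lambda_{\min}}$ is an equilibrium, and iGCV from the spectral start selects $\lambda_{\min}$ at every step. Uniformly in $j\geq1$,*
$$
\mathcal E(\hat B_j)=(1+o_p(1))\,\frac{(2-\tau)^{4-\tau}}{4(1-\tau)^{1-\tau}}\cdot\frac{\sigma^2d(\lambda_{\min})}{n}.
$$

*(b) Suppose $\rho<\rho_r$ and $B_0=0$. Then the excess risk is $O_p(1/n)$ uniformly over all equilibria.*

*(c) The ratio $\rho_r$ is finite. It equals $1$ if and only if $r\le r_*=1/(2\tau_*)$, where $\tau_*$ is the unique root in $(0,1)$ of*
$$
\Big(\frac{2-\tau}{1-\tau}\Big)^{1-\tau}\big\{(2-\tau)^2-2\tau\big\}=(2-\tau)^3-2\tau. \tag{4}
$$

Numerically, $\tau_*\approx0.2034$ and $r_*\approx2.46$.

**Remark 2 (On the mechanism).** A function fitted to noise makes the noise in the other direction look like signal. Lemma 4 shows that the apparent noise variance at frequency $k$ is inflated by the factor $(1-m_*s_k(\lambda))^{-2}$. This exceeds $4$ at the lowest frequencies and tends to $1$ at high frequencies. The false signal therefore occupies the band that the current smoother already passes. Equation (4) decides whether GCV responds by narrowing that band.

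**Remark 3 (On the critical value).** The threshold separates familiar cases. A Brownian sheet with a first-order Sobolev penalty has $r=2$, so every geometric grid contains the trap. With a second-order penalty, $r=3$, and a fine grid removes it. The loss in (a) is set by the end of the grid and can tend to zero arbitrarily slowly.

### 3.4 Oversmoothing

Theorem 3 might suggest starting from a heavily smoothed function. That leads to the opposite failure.

**Theorem 4.** *Suppose $1\in\Lambda$. Let the start be deterministic and independent of $n$, with $\sup_k|a^{(0)}_k|/\gamma_k<\infty$. For every $L>0$ there are $c>0$ and coefficients $B_0=B_{0,n}\in\mathcal B(L)$ such that*
$$
\liminf_{n\to\infty}\mathbb P\Big(\inf_{j\ge1}\mathcal E(\hat B_j)\ge cn^{-1/2}\Big)>0 .
$$

**Remark 4 (On Theorem 4).** The coefficient used in the proof oscillates at a frequency of order $n^{1/(8r)}$ in both directions. Neither direction gains from smoothing less until the other has done so. The theorem applies to the grid of Theorem 2 whenever that grid contains $1$, so the start alone changes the worst-case rate.

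## 4 Discussion

When the signal is visible, the two conditional GCV scores approximate one common risk, and iGCV performs coordinate descent on it. This explains the agreement with two-dimensional cross-validation reported by Yang et al. (2023). When the signal is not visible, the scores describe the noise fitted so far, and the outcome depends on the start, the grid and $r$.

The results have several limits. They assume a Gaussian design, a known covariance, and $o(n)$ degrees of freedom throughout the grid. Theorem 1 bounds all late iterates but does not show that the selected parameters become constant. Theorem 3(b) describes equilibria, not trajectories, and the boundary case $\rho=\rho_r$ is not treated. The rate in Theorem 4 is proved only as a lower bound. Finally, the ridge initialization of Yang et al. is covered whenever it satisfies (3), but we have not determined when it does.

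## Appendix A. Proofs of main theorems

The procedure is scale equivariant, so we take $\sigma=1$. The symbols $O(\cdot)$ and $\lesssim$ hide factors bounded in probability, and $o(\cdot)$ hides factors tending to zero in probability. These factors never depend on the state, the candidate parameter or the step. This uniformity is what permits reuse of the data.

Put $\hat\sigma^2=n^{-1}\sum\epsilon_i^2$, $\hat\sigma_y^2=n^{-1}\sum y_i^2$ and
$$
N=\frac1n\sum_i\epsilon_iX_i=\frac{\hat\sigma}{\sqrt n}Z,\qquad \Gamma(B,B')=\frac1n\sum_i\langle X_i,B\rangle\langle X_i,B'\rangle-\langle B,B'\rangle .
$$
Then $Z$ is a standard Gaussian array and $M=B_0+N+\Gamma(B_0,\cdot)$.

For $0<\nu\le1$, let $T_u(\nu)$ consist of the ball $\{\|a\|_\nu\le1\}$, the vector $u$, and the normalized vectors $(I-S_\lambda)u/\|(I-S_\lambda)u\|$ for $\nu\le\lambda\le1$. Define $T_v(\nu)$ in the same way. Let $|B|_\nu$ be the infimum of $\sum|c_l|$ over finite representations $B=\sum c_l\,a_l\otimes b_l$ with $a_l\in T_u(\nu)$ and $b_l\in T_v(\nu)$. Note that $\|B\|\le|B|_\nu$.

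We also need the deterministic risks
$$
R_\alpha(\lambda)=\theta^2\|(I-S_\lambda)u\|^2+\frac{\operatorname{tr}S_\lambda^2}{n},\qquad P(\lambda)=\theta\langle u,(I-S_\lambda)u\rangle ,
$$
and their analogues $R_\beta(\mu)$ and $Q(\mu)$ for $v$. Put
$$
R(\lambda,\mu)=R_\alpha(\lambda)+R_\beta(\mu)+2P(\lambda)Q(\mu),\qquad R^*=\min_{\Lambda^2}R=R(\lambda^*,\mu^*).
$$
Since $0\le P\le\sqrt{R_\alpha}$ and $0\le Q\le\sqrt{R_\beta}$, we have $R_\alpha+R_\beta\le R\le2(R_\alpha+R_\beta)$. Lemmas 1–4 are stated in Appendix B and Lemmas 5–7 in Appendix C.

### A.1 Proof of Theorem 1

Condition (3) implies $\delta=o(\theta)$. Hence $R^*\lesssim\theta^2\beta_n^2+\delta^2=o(\theta^2)$, and $nR^*\to\infty$ by Lemma 6.

Call $|\langle a,u\rangle|$ the *alignment* of a state, with $v$ in place of $u$ in the second direction. By (3), Lemma 1 and induction, the alignment is $1-o(1)$ uniformly over all states after the first step. Lemma 2 therefore applies to all of them.

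*Step 1: contraction.* In the notation of Lemma 2, let $V=R_\alpha(\lambda)+\Delta^2/\eta$ for the current state and $V'=R_\beta(\hat\mu)+\Delta'^2/\eta$ for the next. Comparing the scores of $\hat\mu$ and $\mu^*$ gives
$$
R_\beta(\hat\mu)\le R^*+2\sqrt{R_\alpha(\lambda)R^*}+o(V+V'+R^*)\le5R^*+V/4+o(V+V'+R^*).
$$
Also $\Delta'^2/\eta=o(V+V')$. Thus, with probability tending to one, $V'\le6R^*+V/3$ at every step.

After the first step, $V\lesssim1/\eta\le n=o(n^2R^*)$. So $V\le10R^*$ after each step $j\ge2\log n+1$. Let $R_j$ be the value of $R$ at the parameters in force after step $j$. By Lemma 2, for all $j\ge2\log n+2$,
$$
R_j\le40R^*,\qquad \mathcal E(\hat B_j)=R_j+o(R^*),
$$
and step $j$ minimizes $R$ over its own coordinate up to $o(R^*)$.

*Step 2: approximate coordinatewise minima.* Fix an integer $T$ and let $j\ge3\log n$. Some $i\in\{j-T,\dots,j-1\}$ has $R_i-R_{i+1}\le40R^*/T$. The pair $(\hat\lambda,\hat\mu)$ in force after step $i$ then minimizes $R$ in each coordinate up to $\varepsilon R^*$, where $\varepsilon=40/T+o(1)$. Moreover, $R_j\le R_i+o(R^*)$.

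Use hats and stars for the values of $P$ and $Q$ at the two pairs. Then
$$
R_\alpha(\hat\lambda)\le R_\alpha(\lambda^*)-2(\hat P-P^*)\hat Q+\varepsilon R^*,\qquad 
R_\beta(\hat\mu)\le R_\beta(\mu^*)-2\hat P(\hat Q-Q^*)+\varepsilon R^* .
$$
Adding these inequalities gives
$$
R_i\le(1+2\varepsilon)R^*-2(\hat P-P^*)(\hat Q-Q^*). \tag{5}
$$
The last term contributes positively only if the two differences have opposite signs, say $\hat P>P^*$ and $\hat Q<Q^*$. It is then at most
$$
2\hat PQ^*\le R_\alpha(\hat\lambda)+R_\beta(\mu^*)\le(1+\varepsilon)R^*.
$$
Since $T$ is arbitrary, $\sup_{j\ge3\log n}R_j\le(2+o(1))R^*$.

*Step 3: a fixed coefficient.* Under (b), $R^*\to0$, so every pair with $R\le40R^*$ tends to $(0,0)$.

Suppose first that $\sum u_k^2/\gamma_k^2=\infty$. Then $\|(I-S_\lambda)u\|/\lambda\to\infty$ as $\lambda\to0$, while $P(\lambda)\le\theta\lambda\|u\|_K^2$. So $\hat P$ and $P^*$ are $o(\sqrt{R^*})$, and (5) gives the factor $1$. The same argument applies to $v$.

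Suppose instead that both sums are finite, and put $h=n^{-1/(2+\tau)}$. Locally uniformly on $(0,\infty)^2$,
$$
h^{-2}R(hx,hy)\to A_1x^2+A_2y^2+A_3xy+A_4(x^{-\tau}+y^{-\tau}),
$$
with positive constants $A_l$. Since $\lambda_{\min}=o(h)$, the set $\Lambda/h$ becomes dense in $(0,\infty)$, and $R^*\asymp h^2$. Both one-way risks are bounded below by a multiple of $\lambda^2+\lambda^{-\tau}/n$, so the rescaled pairs stay in a compact set. The limit is smooth and convex in $(\log x,\log y)$, so each of its coordinatewise minima is global. By compactness, $R_i/R^*\to1$ as $n\to\infty$ and then $T\to\infty$.

*Step 4: the oracle.* Consider any $\hat B_{\lambda\mu}=a\otimes b$ with loss at most $R^*$, scaled so that $\|a\|_\lambda=1$. By Lemma 1,
$$
\theta-\sqrt{R^*}\le\langle a,u\rangle\langle b,v\rangle\le\theta\langle a,u\rangle^2+O(\delta).
$$
Its alignment is therefore $1-o(1)$, and the same holds in the other direction. Each factor is the update of the other. Applying Lemma 2 in both directions shows that $\Delta^2/\eta$ and $\Delta'^2/\eta$ are $o(R(\lambda,\mu))$. The loss is then $(1+o(1))R(\lambda,\mu)$. Hence $\mathcal E^*\ge(1-o(1))R^*$. ∎

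### A.2 Proof of Theorem 2

Here $\delta^2\asymp\lambda_{\min}\asymp n^{-2r/(2r+1)}$. It suffices to prove that the loss is $O(\delta^2)$ along every sequence in $\mathcal B(L)$ for which $\theta/\delta$ is bounded or tends to infinity. Note that $\theta\le L\gamma_1$. In the bounded case, Lemma 1 gives $\mathcal E(\hat B_j)\lesssim\theta^2+\delta^2$ for all $j$.

In the other case, $\|(I-S_\lambda)u\|^2\le\lambda\|u\|_K^2$ gives $\theta\beta_n\le2L\sqrt{\gamma_1\lambda_{\min}}\lesssim\delta$. So $\beta_n\to0$ and $R^*\lesssim\delta^2$. With $S=S_{\lambda_{\min}}$, Lemma 5 gives $\|S^{1/2}(M-B_0)S^{1/2}\|_{\rm op}\lesssim\delta$. Therefore
$$
\theta|\langle a^{(0)},u\rangle|\ge\|S^{1/2}MS^{1/2}\|_{\rm op}-O(\delta)\ge(1-o(1))\theta .
$$
This proves (3), and Step 1 of Section A.1 bounds the loss by $O(R^*)$. Every fixed $B_0\ne0$ belongs to this case. ∎

### A.3 Proof of Theorem 3

Part (c) is contained in Lemma 7. Lemma 4 holds almost surely along all sequences, and the law of $Z$ does not depend on $n$. Its conclusions therefore hold in probability, uniformly over near-maximizers, meaning states for which the ratio in (10) is $1-o(1)$.

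*Part (a).* Let $S=S_{\lambda_{\min}}$ and $D=d(\lambda_{\min})$. Since $\theta=o(\delta)$, Lemma 5 gives
$$
\|S^{1/2}(\sqrt nM-Z)S^{1/2}\|_{\rm op}=o(\sqrt D).
$$
Let $(a,\lambda_{\min})$ be a near-maximizer for $\mu=\lambda_{\min}$. Lemmas 3 and 4 give, for each fixed $w\in\{1,\rho,\rho^2,\dots\}$,
$$
n\{\mathrm{GCV}(w\lambda_{\min})-\hat\sigma_y^2\}/D=\kappa_*\Phi(w)+o(1).
$$
For all $w\ge w_0$ simultaneously, the left side is at least $-2\langle z,S_{w_0\lambda_{\min}}z\rangle/D-o(1)$. The limit of this bound tends to zero as $w_0\to\infty$. By Lemma 7, $\Phi(1)<0$ and $\Phi(w)>\Phi(1)$ for $w\ge\rho$. So with probability tending to one, every near-maximizer selects $\lambda_{\min}$.

Now consider a pair whose objective at $(\lambda_{\min},\lambda_{\min})$ is no larger than the value after the first update from the spectral start. By (9), both of its factors are near-maximizers. This applies to the global minimizer, which is therefore an equilibrium. By induction it also applies to every iterate, because an update with unchanged parameters cannot increase the objective.

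Finally, Lemmas 3 and 4 give
$$
n\|\hat B_j\|^2/D\to\kappa_*^2\,\mathcal I\left[\frac{t^2}{(1-m_*t)^2}\right]=\kappa_*^2(1-\tau)(1-m_*)^{\tau-2}.
$$
This is the stated constant, and $\|B_0\|=o(\delta)$ does not affect it.

*Part (b).* Take $z=Z^Ta$ in the function $U$ of Lemma 3. Along any subsequence provided by Lemma 4,
$$
\{U(\mu)-U(\rho\mu)\}/d(\mu)\to\kappa\{\Phi_{m,\kappa}(1)-\Phi_{m,\kappa}(\rho)\}.
$$
By Lemma 7, the limit is positive when $m=0$. Otherwise it is at least $\kappa\{\Phi(1)-\Phi(\rho)\}>0$.

It follows that there are almost surely positive numbers $\varepsilon_Z$ and $\mu_Z\le1/\rho$, depending only on $Z$, with the following property. For grid values $\mu\le\min(\lambda,\mu_Z)$,
$$
U(\mu)-U(\rho\mu)\ge\varepsilon_Zd(\mu)
$$
whenever the ratio in (10) is at least $1-\varepsilon_Z$. Otherwise we could extract a sequence contradicting the preceding limit.

Consider an equilibrium, with $\mu\le\lambda$ by symmetry. Since $\sqrt nM=\hat\sigma Z$, (9) shows that its ratio is $1-O(\delta)$. The errors in (8) at $\mu$ and $\rho\mu$ are $o(d(\mu))$, and so is the effect of replacing $\hat\sigma$ by $1$. If $\mu\le\mu_Z$, then $\rho\mu$ has a strictly smaller score, which is impossible. Thus, with probability tending to one, every equilibrium has $\mu>\mu_Z$. Its loss is at most $\|b\|_\mu^2\lesssim d(\mu_Z)/n=O(1/n)$. ∎

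### A.4 Proof of Theorem 4

Let $J$ be the first index with $\gamma_J^2\le c_1n^{-1/2}$. Take $u=v=e_J$ and $\theta=L\gamma_J$. Then $B_0\in\mathcal B(L)$ and $\theta^2\asymp n^{-1/2}$.

Fix $i$ with $a_i^{(0)}\ne0$, and put
$$
\kappa_0=\min\{(a_i^{(0)})^2,\ s_i(1)/2\},\qquad \mathcal W=\{e_i,\ a^{(0)}/\|a^{(0)}\|\}.
$$
Let $c_0>0$ satisfy $\operatorname{tr}S_\mu^2\ge c_0d(\mu)$ on $(0,1]$. We choose constants $C_0$, $\lambda_0\le\lambda^{(0)}$, $\varepsilon\le1/2$, $\varepsilon'$ and $c_1$ in that order, none depending on $n$.

*An event of positive probability.* Let $Z'=Z-e_i\otimes e_i$, and require:

1. $|\langle Z',B\rangle|\le C_0\sqrt{d(\nu)}\,|B|_\nu$ for all $B$ and all $\nu\le1$.
2. $\sum_{k\le l}g_k^2\le(1+c_0\kappa_0/4)l+C_0$ for all $l$ and all $g\in\{Z'w,Z'^Tw:w\in\mathcal W\}$.
3. $\|S_{\lambda_0}^{1/2}Z'S_{\lambda_0}^{1/2}\|_{\rm op}\le\varepsilon'$.

Each requirement defines a symmetric convex set. By Lemma 5 and the strong law, the first two together have standard Gaussian measure at least $1/2$ for large $C_0$, uniformly in $J$. The third has positive measure independent of $n$, because a centered Gaussian Hilbert–Schmidt operator charges every ball around zero.

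The Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures (Royen, 2014). By the Cameron–Martin formula, shifting a symmetric set by a unit vector multiplies its measure by at least $e^{-1/2}$. So our event has probability bounded away from zero. We work on it from now on.

*Trapped states.* Write $\kappa=\|a\|^2$. Call a state trapped if
$$
\lambda\ge\lambda_0,\qquad a_i^2\ge\kappa_0,\qquad\sqrt n\,\theta|a_J|\le1,
$$
and $a=cw+a'$ with $w\in\mathcal W$, $c^2\le\kappa$ and $\|a'\|_\lambda\le\varepsilon$. The start is trapped when $c_1$ is small. For a trapped state, Lemma 5 gives
$$
z=\sqrt nM^Ta=a_ie_i+\sqrt n\,\theta a_Je_J+Z'^Ta+z',\qquad\|S_\mu^{1/2}z'\|^2=o\big(d(\mu\wedge\lambda_0)\big).
$$

*Small parameters are rejected.* Let $\mu<\lambda_0$ and $F=2S_\mu-\kappa S_\mu^2$. The diagonal of $F$ is nonincreasing, so requirement 2 and summation by parts give
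$$
\|F^{1/2}Z'^Tw\|^2\le(2-c_0\kappa_0/2)d(\mu)+2C_0 .
$$
By requirement 1,
$$
\|F^{1/2}z\|\le\sqrt\kappa\,\|F^{1/2}Z'^Tw\|+\sqrt2\,\big\{2+(C_0\varepsilon+o(1))\sqrt{d(\mu)}\big\}.
$$
For small $\lambda_0$ and $\varepsilon$, it follows that
$$
U(\mu)=2\kappa d(\mu)-\|F^{1/2}z\|^2\ge c_0\kappa_0^2d(\mu)/4 .
$$
On the other hand, $U(1)\le2d(1)$. For small $\lambda_0$, (8) therefore forces $\hat\mu\ge\lambda_0$.

*The next state is trapped.* For $\mu\ge\lambda_0$, requirement 3 and Lemma 3 give
$$
\|\sqrt n\,b-a_iS_\mu e_i\|_\mu\le\varepsilon'+o(1),\qquad\kappa_0\le\|a_iS_\mu e_i\|_\mu\le1 .
$$
For small $\varepsilon'$, we have $\kappa_0/2\le\sqrt n\|b\|_\mu\le2$. The normalized vector $\bar b=b/\|b\|_\mu$ then satisfies $\|\bar b-\bar b_ie_i\|_\mu\le\varepsilon$, so that $\bar b_i^2\ge(1-\varepsilon^2)s_i(\mu)\ge\kappa_0$.

It remains to bound $\bar b_J$. Take $h=e_J$ in the normal equation (12). Since $|a\otimes e_J|_{\lambda_0}\le1$ and $|B-B_0|_{\lambda_0}=o(1)$, requirement 1 and Lemma 5 give
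$$
\sqrt n\,|b_J|\le(\gamma_J/\lambda_0)\big\{1+C_0\sqrt{d(\lambda_0)}+o(1)\big\}.
$$
Hence $\sqrt n\,\theta|\bar b_J|$ is at most a constant times $\sqrt n\,\gamma_J^2\le c_1$. This is at most $1$ for small $c_1$.

By induction all states are trapped. Therefore $\mathcal E(\hat B_j)\ge(\theta-2n^{-1/2})^2$ for every $j$. ∎

## Appendix B. Main lemmas and their proofs

### B.1 Main lemmas

In Lemmas 1–3, $\theta=O(1)$ and $(a,\lambda)$ is any state with $\lambda\in[\lambda_{\min},1]$. The vector $b$ is its update at $\mu\in[\lambda_{\min},1]$. We write
$$
B=a\otimes b,\qquad\kappa=\|a\|^2\le1,\qquad\phi=\theta\langle a,u\rangle,\qquad\nu=\lambda\wedge\mu .
$$
Each lemma also holds with the two directions exchanged.

**Lemma 1.** *We have $\|b-\phi S_\mu v\|_\mu\lesssim\delta$. If $|\phi|\ge\delta$ and $\mu$ minimizes GCV over $\Lambda$, then*
$$
1-|\langle b,v\rangle|/\|b\|_\mu\lesssim(\beta_n+\delta/|\phi|)^{1/2}.
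$$

For the next lemma, put $\xi_\alpha=Nv$ and $\xi_\beta=N^Tu$. Let $\Delta$ be the $\|\cdot\|_\lambda$-distance from $S_\lambda(\theta u+\xi_\alpha)$ to the line through $a$. Let $\Delta'$ be the $\|\cdot\|_\mu$-distance from $S_\mu(\theta v+\xi_\beta)$ to the line through $b$.

**Lemma 2.** *Suppose $\delta=o(\theta)$, and consider a family of states with alignment uniformly $1-o(1)$. There is a deterministic sequence $\eta\to0$, with $\eta\ge1/n$, such that for $R=R(\lambda,\mu)$,*
$$
\mathcal E(B)=R+o(R+\Delta^2/\eta),\qquad\Delta'^2/\eta=o(R+\Delta^2/\eta), \tag{6}
$$
$$
\mathrm{GCV}(\mu)=\hat\sigma^2-2d(\lambda)/n+R+o(R+\Delta^2/\eta). \tag{7}
$$

**Lemma 3.** *Suppose $\theta\to0$. Put $z=\sqrt nM^Ta$ and*
$$
U(\mu)=2\kappa d(\mu)-\langle z,(2S_\mu-\kappa S_\mu^2)z\rangle.
$$
*Then $\|\sqrt n\,b-S_\mu z\|_\mu\lesssim\delta\|S_\mu^{1/2}z\|$, and*
$$
n\{\mathrm{GCV}(\mu)-\hat\sigma_y^2\}=U(\mu)+o\big(\langle z,S_\mu z\rangle+d(\mu)\big), \tag{8}
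$$
$$
n\{\hat\sigma_y^2-\ell_{\lambda\mu}(a,b)\}=(1+O(\delta))\langle z,S_\mu z\rangle. \tag{9}
$$

**Lemma 4.** *Fix $\rho>1$. For almost every $Z$ the following holds. Let $(a,\lambda,\mu)$ run through any sequence with $\lambda,\mu\in\{1,\rho^{-1},\dots\}$, $\mu\le\lambda$, $\mu\to0$, $\|a\|_\lambda=1$ and*
$$
\|S_\mu^{1/2}Z^Ta\|\big/\|S_\lambda^{1/2}ZS_\mu^{1/2}\|_{\rm op}\to1. \tag{10}
$$
*Along a subsequence, $\|a\|^2\to\kappa>0$, and $z=Z^Ta$ satisfies*
$$
\frac{\langle z,S_{w\mu}^lz\rangle}{d(\mu)}\to\kappa\,\mathcal I\left[\frac{t_w^l}{(1-mt)^2}\right],\qquad l=1,2,\quad w=1,\rho,\rho^2,\dots \tag{11}
$$
*Here either $m=0$, or $0<m\le m_*$ and $\kappa\ge\kappa_*$. If $\lambda=\mu$ throughout, then $(m,\kappa)=(m_*,\kappa_*)$.*

### B.2 Proof of Lemma 1

For $\|a\|_\lambda=1$, the three-term penalty gives
$$
\ell_{\lambda\mu}(a,b)=\hat\sigma_y^2-2\langle M^Ta,b\rangle+\|b\|_\mu^2+\Gamma(B,B).
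$$
The normal equation is therefore, for all $h\in\mathcal H$,
$$
\langle b,h\rangle_\mu=\langle M^Ta,h\rangle-\Gamma(B,a\otimes h)=\langle\phi v+N^Ta,h\rangle-\Gamma(B-B_0,a\otimes h). \tag{12}
$$
By Lemma 5,
$$
\|b-\phi S_\mu v-S_\mu N^Ta\|_\mu\lesssim\delta|B-B_0|_\nu,\qquad\|S_\mu N^Ta\|_\mu\lesssim\delta. \tag{13}
$$
Since $|B-B_0|_\nu\le\|b\|_\mu+\theta$ and $\delta\to0$, the first claim follows.

Now let $|\phi|\ge\delta$. We have
$$
\mathrm{RSS}=\hat\sigma_y^2-2\langle M^Ta,b\rangle+\kappa\|b\|^2+\Gamma(B,B). \tag{14}
$$
Also $\mathrm{RSS}\le\hat\sigma_y^2=O(1)$ and $\mathrm{df}/n\lesssim\delta^2$. The first claim and Lemma 5 give
$$
\mathrm{GCV}(\mu)=\hat\sigma_y^2-\phi^2\langle v,(2S_\mu-\kappa S_\mu^2)v\rangle+O(\delta|\phi|).
$$
For $s,\kappa\in[0,1]$, the quantity $(2-\kappa)-(2s-\kappa s^2)$ lies between $(1-s)^2$ and $2(1-s)$. Comparing $\mu$ with $\lambda_{\min}$ thus yields
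$$
\|(I-S_\mu)v\|^2\le2\beta_n+O(\delta/|\phi|).
$$
The second claim follows from this bound, the first claim, and $\|S_\mu v\|_\mu\le1$. ∎

### B.3 Proof of Lemma 2

Choose the sign of $a$ so that $\langle a,u\rangle=1-o(1)$. Then $\kappa=1-o(1)$. Put
$$
p=(I-S_\lambda)u,\quad q=(I-S_\mu)v,\quad x_\alpha=S_\lambda\xi_\alpha-\theta p,\quad x_\beta=S_\mu\xi_\beta-\theta q .
$$
Since $\|a-S_\lambda u\|_\lambda^2+\langle u,p\rangle=2-2\langle a,u\rangle$ and $\|p\|^2\le\langle u,p\rangle$, both $\|a-S_\lambda u\|_\lambda$ and $\|p\|$ are $o(1)$.

Write $a-u=(a-S_\lambda u)-p$, and recall that $d(\nu)/n\lesssim R$. Lemma 5 gives
$$
\|S_\mu N^T(a-u)\|_\mu+|\langle a-u,\xi_\alpha\rangle|=o(\sqrt R).
$$
Also $\langle u,\xi_\alpha\rangle=\langle v,\xi_\beta\rangle=O(n^{-1/2})=o(\sqrt R)$, by Lemma 6.

The $\langle\cdot,\cdot\rangle_\lambda$-projection of $\theta u+x_\alpha=S_\lambda(\theta u+\xi_\alpha)$ on the line through $a$ is $(\phi+\langle a,\xi_\alpha\rangle)a$. Together with (13), this gives
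$$
\phi a=\theta u+x_\alpha+r_1,\qquad b=\phi S_\mu v+S_\mu\xi_\beta+r_2,
$$
where
$$
\|r_1\|_\lambda\le\Delta+o(\sqrt R),\qquad\|r_2\|_\mu\le o(\sqrt R)+O(\delta)|B-B_0|_\nu .
$$
Multiplying out, $B-B_0=x_\alpha\otimes v+u\otimes x_\beta+W$, where
$$
W=-x_\alpha\otimes q+r_1\otimes S_\mu v+(a-u)\otimes S_\mu\xi_\beta+a\otimes r_2 .
$$

By Lemma 5, $\|S_\lambda\xi_\alpha\|_\lambda$ and $\|S_\mu\xi_\beta\|_\mu$ are $O(\delta\wedge\sqrt R)$. The two leading terms therefore have $|\cdot|_\nu$-norm $O(\sqrt R)$. The third term of $W$ has norm $o(\sqrt R)$, and
$$
|x_\alpha\otimes q|_\nu\lesssim(\delta+\theta\|p\|)\|q\|=o(\theta\|q\|)=o(\sqrt R).
$$
Absorbing the term with the factor $\delta$, we obtain
$$
|B-B_0|_\nu\lesssim\sqrt R+\Delta,\qquad|W|_\nu\le O(\Delta)+o(\sqrt R).
$$
Using the point $b/\langle a,u\rangle$ on the line through $b$ also gives $\Delta'=o(\sqrt R+\Delta)$.

Next, $|\langle\xi_\alpha,p\rangle|\lesssim\delta\|p\|=o(\sqrt R)$. Hence $\langle x_\alpha,u\rangle=-P+o(\sqrt R)$, and similarly $\langle x_\beta,v\rangle=-Q+o(\sqrt R)$. By Lemmas 5 and 6,
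$$
\|B-B_0\|^2=R,\qquad\langle N,B-B_0\rangle=\frac{d(\lambda)+d(\mu)}n,\qquad\Gamma(B-B_0,B-B_0)=0,
$$
each up to an error $o(R)+O(\Delta\sqrt R+\Delta^2)$. Insert these in
$$
\mathrm{RSS}=\hat\sigma^2-2\langle N,B-B_0\rangle+\|B-B_0\|^2+\Gamma(B-B_0,B-B_0).
$$
Since $\mathrm{df}=(1+o(1))d(\mu)$, the GCV denominator adds $2d(\mu)/n$, up to an error of the same form.

Finally, choose $\eta\to0$ so slowly that $\eta\ge1/n$ and $\Delta'\le\eta(\sqrt R+\Delta)$ with probability tending to one. Because $\Delta\sqrt R\le\sqrt\eta\,(R+\Delta^2/\eta)$, both (6) and (7) follow. ∎

### B.4 Proof of Lemma 3

The first form of (12) and Lemma 5 give $\|b-S_\mu M^Ta\|_\mu\lesssim\delta\|b\|_\mu$, which proves the first claim. At the minimizer, $\hat\sigma_y^2-\ell_{\lambda\mu}(a,b)=\langle M^Ta,b\rangle$, and (9) follows.

By (14),
$$
n(\mathrm{RSS}-\hat\sigma_y^2)=-\langle z,(2S_\mu-\kappa S_\mu^2)z\rangle+O(\delta)\langle z,S_\mu z\rangle.
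$$
Since $\hat\sigma_y^2\to1$ and $\mathrm{df}=(\kappa+O(\delta))d(\mu)=o(n)$, expanding the GCV denominator gives (8). ∎

### B.5 Proof of Lemma 4

By Condition 1 and Riemann summation, $d(\mu)^{-1}\sum_kF(s_k(\mu))\to\mathcal I[F(t)]$ for piecewise continuous $F$ with $F(s)=O(s)$. We also use
$$
\psi(m):=\mathcal I\Big[\frac t{1-mt}\Big]=(1-m)^{\tau-1},\qquad\psi'(m)=\mathcal I\Big[\frac{t^2}{(1-mt)^2}\Big].
$$

All norms and suprema below are Lipschitz functions of $Z$ with bounded constants, and $d(\mu)$ grows geometrically along the grid. By Gaussian concentration and the Borel–Cantelli lemma, they differ from their means by $o(\sqrt{d(\mu)})$ almost surely. Only countably many such sequences are needed. Passing to a subsequence, we may assume that $\lambda/\mu$ tends to infinity or is constant.

*Step 1: unbalanced parameters.* Suppose $\lambda/\mu\to\infty$, and let $F=S_{w\mu}^l$. For each fixed $i$, eventually $\|a\|_{\rho^i\mu}\le1$. The deviation inequality in (17), applied to that ball, gives
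$$
\limsup\ \big|\|F^{1/2}Z^Ta\|-\|a\|\sqrt{\operatorname{tr}F}\big|\big/\sqrt{d(\mu)}\le C\rho^{-i\tau/2},
$$
uniformly in $a$. Since $i$ is arbitrary, (11) holds with $m=0$. Comparing $a$ with $\sqrt{s_1(\lambda)}\,e_1$ in (10) gives $\kappa\ge s_1(1)>0$.

*Step 2: an upper bound on the norm.* From now on $\lambda/\mu$ is constant. Write $d=d(\mu)$, $\zeta=\lim d(\lambda)/d\in(0,1]$ and $H=S_\lambda^{1/2}ZS_\mu^{1/2}$. We claim that
$$
\frac{\|H\|_{\rm op}^2}{d}\to x_*:=\min_{m_1,m_2\in(0,1)}\max\Big\{\frac{\zeta\psi(m_1)}{m_2},\frac{\psi(m_2)}{m_1}\Big\}. \tag{15}
$$
This formula is of the type found by Lehner (1999). We give a direct proof, which also covers the perturbations needed in Step 4.

Let $P_1,P_2$ be positive diagonal trace-class operators, and let $m_i\|P_i\|_{\rm op}<1$. Following Gordon (1985), compare the processes
$$
a^TZb+\|a\|\|b\|g_0\qquad\text{and}\qquad\|b\|\langle g_1,a\rangle+\|a\|\langle g_2,b\rangle
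$$
on $\langle a,P_1^{-1}a\rangle\le1$, $\langle b,P_2^{-1}b\rangle\le1$. Here $g_0,g_1,g_2$ are independent and standard Gaussian. The variances agree, and the first covariance exceeds the second by
$$
(\|a\|\|a'\|-\langle a,a'\rangle)(\|b\|\|b'\|-\langle b,b'\rangle)\ge0 .
$$
Put $Q_i=\langle g_i,(P_i^{-1}-m_i)^{-1}g_i\rangle$. Two applications of the Cauchy–Schwarz inequality bound the second process by
$$
\|b\|\sqrt{Q_1(1-m_1\|a\|^2)}+\|a\|\sqrt{Q_2(1-m_2\|b\|^2)}\le\max\{Q_1/m_2,\ Q_2/m_1\}^{1/2}.
$$
By the inequalities of Jensen and Slepian, $\mathbb E\|P_1^{1/2}ZP_2^{1/2}\|_{\rm op}$ is at most the mean of the right side. For $P_1=S_\lambda$ and $P_2=S_\mu$, we have $Q_1/d\to\zeta\psi(m_1)$ and $Q_2/d\to\psi(m_2)$ in $L^2$. This gives the upper bound in (15).

*Step 3: the lower bound.* If (15) fails, there are $x<x_*$ and $\varepsilon>0$ such that, along a subsequence, $\|H\|_{\rm op}^2\le(x-\varepsilon)d$ with probability tending to one. Keep only the $O(d)$ rows and columns whose weights $s_k$ are at least a small constant $c$. This cannot increase the norm. For the truncated matrices, put
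$$
G_1=(xd-HH^T)^{-1},\quad G_2=(xd-H^TH)^{-1},\quad\hat m_2=\operatorname{tr}(S_\lambda G_1),\quad\hat m_1=\operatorname{tr}(S_\mu G_2).
$$
Let $G_1^{(k)}$ be $G_1$ computed without column $k$, and let $Z_k$ be the $k$th column of $Z$. The Schur complement formula gives
$$
xd\,(G_2)_{kk}=\big\{1-s_k(\mu)Z_k^TS_\lambda^{1/2}G_1^{(k)}S_\lambda^{1/2}Z_k\big\}^{-1}.
$$

All these resolvents have norm at most $1/(\varepsilon d)$, so the expression in braces is at least $\varepsilon/x$. By the Hanson–Wright inequality, conditionally on the other columns, the quadratic form equals $\operatorname{tr}(S_\lambda G_1^{(k)})+o(1)$ uniformly in $k$. This trace equals $\hat m_2+o(1)$, because $G_1-G_1^{(k)}$ has rank one. Therefore
$$
x\hat m_1=\frac1d\sum_{k:\,s_k(\mu)\ge c}\frac{s_k(\mu)}{1-\hat m_2s_k(\mu)}+o(1),\qquad\hat m_2\le1-\varepsilon/x+o(1).
$$
The same holds with rows and columns exchanged. Take limit points, and then let $c\to0$. We obtain $m_1,m_2\in(0,1)$ with $xm_1=\psi(m_2)$ and $xm_2=\zeta\psi(m_1)$. This contradicts $x<x_*$ and proves (15).

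*Step 4: the profile.* Let $(m_1,m_2)$ attain the minimum in (15). It exists because the maximum diverges at the boundary. Put
$$
h_i=\frac{m_i\psi'(m_i)}{\psi(m_i)}=\frac{(1-\tau)m_i}{1-m_i}.
$$
In the variables $(\log m_1,\log m_2)$, the logarithms of the two terms in (15) have gradients $(h_1,-1)$ and $(-1,h_2)$. At the minimum, the terms are equal and the gradients are linearly dependent. Thus
$$
\zeta m_1\psi(m_1)=m_2\psi(m_2),\qquad h_1h_2=1 .
$$
Since $h_i=1$ exactly when $m_i=m_*$, we have $m_2\le m_*\le m_1$, with equality when $\zeta=1$.

Let $f$ be continuous on $[0,1]$. Apply Step 2 with $P_2=S_\mu(I+\varepsilon f(S_\mu))$, for small rational $\varepsilon$ of either sign. The logarithm of the second term in (15) changes by $\varepsilon\chi+O(\varepsilon^2)$, where
$$
\chi=\mathcal I\big[tf(t)(1-m_2t)^{-2}\big]\big/\psi(m_2).
$$
Increase $\log m_1$ by $\varepsilon\chi/(1+h_1)$. Both logarithms have then changed by $\varepsilon\chi/(1+h_2)+O(\varepsilon^2)$. Hence
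$$
\limsup\ \frac{\langle z,S_\mu z\rangle+\varepsilon\langle z,S_\mu f(S_\mu)z\rangle}{d}\le x_*\Big(1+\frac{\varepsilon\chi}{1+h_2}\Big)+O(\varepsilon^2).
$$
By (10) and (15), $\langle z,S_\mu z\rangle/d\to x_*$. Letting $\varepsilon\to0$ from both sides gives
$$
\frac{\langle z,S_\mu f(S_\mu)z\rangle}{\|H\|_{\rm op}^2}\to\frac{\mathcal I[tf(t)(1-m_2t)^{-2}]}{\psi(m_2)(1+h_2)}. \tag{16}
$$

It remains to identify $\kappa$. Put $\tilde a=S_\lambda^{-1/2}a$ and $\tilde b=H^T\tilde a/\|H^T\tilde a\|$. By (10), $\|H\tilde b/\|H\|_{\rm op}-\tilde a\|\to0$. The transposed form of (16), with $f(s)=s$, therefore gives
$$
\|a\|^2=\langle\tilde a,S_\lambda\tilde a\rangle\to\kappa=\frac{h_1}{m_1(1+h_1)}=\frac1{m_1(1+h_2)}=\frac{1-\tau}{1-\tau m_1}.
$$
This is at least $\kappa_*$, with equality when $m_1=m_*$. Finally, $x_*=\psi(m_2)/m_1$, and $t_w^l/t$ is a continuous function of $t\in[0,1]$. So (16) yields (11) with $m=m_2$. ∎

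## Appendix C. Auxiliary lemmas and their proofs

### C.1 Auxiliary lemmas

**Lemma 5** (Uniform bounds). *For all finite-rank $B,B'\in\mathcal H\otimes\mathcal H$,*
$$
|\langle Z,B\rangle|\lesssim\sqrt{d(\nu)}\,|B|_\nu\quad(0<\nu\le1),
$$
$$
|\Gamma(B,B')|\lesssim\sqrt{d(\nu)/n}\,|B|_\nu|B'|_\nu\quad(\lambda_{\min}\le\nu\le1).
$$
*Also $\mathrm{df}(\mu)=(\kappa+O(\delta))d(\mu)$ for all states and all $\lambda,\mu\in[\lambda_{\min},1]$. The hidden factors are bounded in probability uniformly in $u$ and $v$.*

**Lemma 6** (One-way risk). *Suppose $n\theta^2\to\infty$. Then $n\inf_{0<\lambda\le1}R_\alpha(\lambda)\to\infty$. Moreover, $x_\alpha=S_\lambda\xi_\alpha-\theta(I-S_\lambda)u$ satisfies, uniformly in $\lambda\le1$,*
$$
\|x_\alpha\|^2=(1+o(1))R_\alpha(\lambda),\qquad\langle\xi_\alpha,x_\alpha\rangle=d(\lambda)/n+o(R_\alpha(\lambda)).
$$

**Lemma 7** (The limiting score).

*(i) For $w>1$, the difference $\Phi_{m,\kappa}(1)-\Phi_{m,\kappa}(w)$ is nonincreasing in $m\in[0,1)$ and nondecreasing in $\kappa\in(0,1]$. It is positive when $m=0$.*

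*(ii) We have $\Phi(1)<0$ and $\rho_r<\infty$. Moreover, $\Phi<\Phi(1)$ on $(1,\rho_r)$ and $\Phi>\Phi(1)$ on $(\rho_r,\infty)$.*

*(iii) Equation (4) has exactly one root $\tau_*\in(0,1)$, and $\rho_r=1$ if and only if $\tau\ge\tau_*$.*

### C.2 Proofs of auxiliary lemmas

**Proof of Lemma 5.** Let $G$ be a standard Gaussian matrix and $g$ a standard Gaussian vector. For a subset $T$ of the unit ball, put $\mathsf w(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$. Chevet's inequality and the matrix deviation inequality (Vershynin, 2018, Theorems 8.7.1 and 11.1.5) state that, for any $1$-Lipschitz seminorm $F$,
$$
\mathbb E\sup_{x\in T,\,x'\in T'}|x^TGx'|\le C\{\mathsf w(T)+\mathsf w(T')\},\qquad
\mathbb E\sup_{x\in T}|F(Gx)-\mathbb EF(Gx)|\le C\,\mathsf w(T). \tag{17}
$$
Both suprema are $1$-Lipschitz in $G$. The bounds are free of dimension and extend to our arrays by truncation.

The ball $\{\|a\|_\nu\le1\}$ has width at most $\sqrt{d(\nu)}$. The derivative of $(I-S_\lambda)u$ in $\log\lambda$ is $S_\lambda(I-S_\lambda)u$, so the normalized curve in $T_u(\nu)$ has length at most $\log(1/\nu)$. Thus $\mathsf w(T_u(\nu))\le C\sqrt{d(\nu)}$. By Chevet's inequality, the same bound holds for the set of products $a\otimes b$ defining $|\cdot|_\nu$.

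For fixed $\nu$, this gives the first bound of the lemma in expectation. For the second, apply the deviation inequality to the design matrix and to half-sums and half-differences of two such products, and then polarize. Each supremum in (17) exceeds its mean by $y\sqrt{d(\nu)}$ with probability at most $e^{-y^2d(\nu)/2}$. These probabilities are summable over $\nu=2^{-i}$. Monotonicity in $\nu$ extends the bounds to all $\nu$.

For the trace, put
$$
A=S_\mu^{1/2}\Big(\frac1n\sum_iX_i^Taa^TX_i\Big)S_\mu^{1/2}.
$$
Then $\mathrm{df}=\operatorname{tr}\{(I+A-\kappa S_\mu)^{-1}A\}$ and $\|A-\kappa S_\mu\|_{\rm op}\lesssim\delta$. So $\mathrm{df}=(1+O(\delta))\operatorname{tr}A$. The variables
$$
W_k=\sup_{\|a\|_{\lambda_{\min}}\le1}\Big|\frac1n\sum_i(a^TX_ie_k)^2-\|a\|^2\Big|
$$
are i.i.d. with mean $O(\delta)$, by (17) and concentration. Since $s_k(\mu)$ is nonincreasing in $k$,
$$
|\operatorname{tr}A-\kappa d(\mu)|\le\sum_ks_k(\mu)W_k\le d(\mu)\sup_l\frac1l\sum_{k\le l}W_k .
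$$
By the maximal ergodic inequality, the last supremum exceeds $y$ with probability at most $\mathbb EW_1/y$. ∎

**Proof of Lemma 6.** The argument follows the approach of Li (1986). Put $\Sigma_n=\sum_{i\ge0}\{nR_\alpha(e^{-i})\}^{-1}$. Its $i$th term is at most $Ce^{-i\tau}$. That term also tends to zero, because $\|(I-S_\lambda)u\|\ge\lambda/(\gamma_1+\lambda)$. Hence $\Sigma_n\to0$. Since $R_\alpha$ varies by a bounded factor on unit intervals of $\log\lambda$, the first claim follows.

Write $\xi_\alpha=\hat\sigma g/\sqrt n$ with $g$ standard Gaussian. As $\hat\sigma\to1$, it remains to show that the four processes
$$
\sum_ks_k(\lambda)^l(g_k^2-1),\qquad\sqrt n\,\theta\langle S_\lambda^{l-1}(I-S_\lambda)u,g\rangle,\qquad l=1,2,
$$
are uniformly $o(nR_\alpha)$. Each such process $W$, and its derivative $\dot W$ in $\log\lambda$, is centered with variance at most $CnR_\alpha$. On a unit interval, $\sup W^2\le2\int(W^2+\dot W^2)$. Summing over these intervals gives $\mathbb E\sup_\lambda\{W/(nR_\alpha)\}^2\le C\Sigma_n\to0$. ∎

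**Proof of Lemma 7.** Differentiating in $w$ and rescaling the integration variable gives
$$
\Phi_{m,\kappa}'(w)=-2w^{-\tau-1}\Psi_{m,\kappa}(w),\qquad
\Psi_{m,\kappa}(w)=\mathcal I\left[t(1-t)\Big\{1-\frac{1-\kappa t}{(1-mt_{1/w})^2}\Big\}\right].
$$
The integrand decreases in $m$, increases in $\kappa$, and is positive when $m=0$. This proves (i).

Now take $m=m_*$ and $\kappa=\kappa_*=1/(2m)$, and drop the subscripts. Since $m\psi'(m)=\psi(m)>1$ and $\kappa<1$,
$$
\Phi(1)=2-(4-2\kappa^2)\psi(m)<0=\lim_{w\to\infty}\Phi(w).
$$
The function $\Psi$ is strictly decreasing. If $\Psi(1)\le0$, then $\Phi$ increases strictly on $[1,\infty)$. If $\Psi(1)>0$, then $\Phi$ first decreases and then increases to $0$. This proves (ii) and shows that $\rho_r=1$ if and only if $\Psi(1)\le0$.

Put $c=1-m$ and $y=2-\tau=1/m$. Partial fractions and $\mathcal I[(x+c)^{-1}]=c^{\tau-1}$ give
$$
\Psi(1)=\tau-\tau c^{\tau-1}+\frac\kappa m\Big\{\tau c^{\tau-1}-\frac{1-c^\tau}m\Big\}=\frac12\big\{c^{\tau-1}A_2-A_3\big\},
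$$
where $A_l=y^l-2\tau=y^l+2y-4$. Thus (4) is the equation $\Psi(1)=0$.

The integrand of $\Psi(1)$ has the sign of $\kappa-2m+m^2t$. This is at most $(1-4m^2+2m^3)/(2m)$, which is negative for $3/5\le m<1$. Hence $\Psi(1)<0$ for $\tau\ge1/3$.

For $0<\tau\le1/3$, that is $5/3\le y<2$, we have $A_3\ge yA_2>0$. Then $\Psi(1)$ has the sign of
$$
F(\tau)=(1-\tau)\log\frac{2-\tau}{1-\tau}+\log A_2-\log A_3 .
$$
The first term is concave in $\tau$. The second derivative of the rest is
$$
-\frac{2y^2+4y+12}{A_2^2}+\frac{3y^4+24y+4}{A_3^2}\le-\frac{-y^4+4y^3+12y^2-24y-4}{A_3^2}.
$$
The last numerator is increasing on $[5/3,2]$ and equals $11/81$ at $y=5/3$. So $F$ is strictly concave. Finally, $F(0)=0$, $F'(0)=3/4-\log2>0$ and $F(1/3)<0$. Therefore $F$ has exactly one zero $\tau_*$ in $(0,1/3)$, and it is positive before that zero and negative after it. This proves (iii). ∎
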